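\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_c}
\newcommand{\Fp}{\hat{\mathcal{F}}_c^{+}}
\newcommand{\Fm}{\hat{\mathcal{F}}_c^{-}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp Limits on Spatial Confidence Regions for Intersections of Excursion Sets under Gaussian Noise}
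\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imaging studies often ask where all of $M$ signals exceed a threshold. Maullin-Sapey, Schwartzman and Nichols enclose this set between two confidence regions built from one critical value. We determine how far any method can narrow these regions, given $n$ Gaussian images in dimension $N\geq2$ with known covariance. Regions have \emph{resolution} $w$ if they are correct and decide every location at which the smallest standardized signal is more than $w$ standard errors from the threshold. For fixed $M$, arbitrary dependence and any $C^1$ signal whose conjunction contour avoids the edge of the image, the local asymptotic minimax resolution is exactly twice the critical value for simultaneous inference on all conditions active on that contour. The existing regions attain it when the individual contours cross transversally. Now let $M\to\infty$, for instance polynomially in $n$, with regular contours and with signals and covariances of H\"older smoothness at least two. For independent conditions the minimax resolution is
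\[
\sqrt{2\log M}+\sqrt{2\log\min\{M,\,n^{(N-1)/4}\}}+o(1),
\]
and this value is attainable under any dependence. The inner region therefore needs a multiplicity correction, but for no more than about $n^{(N-1)/4}$ conditions. We also treat rougher signals and, for monotone signals and polynomial $M$, obtain the same first-order constant for the volume between the regions.
\end{abstract}

\noindent{\it Keywords: Excursion Sets, Confidence Regions, Conjunction Inference, Minimax Lower Bounds}

\section{Introduction}

In neuroimaging, climatology and related disciplines, one spatial domain is often imaged under several study conditions. The analyst then wishes to know ``Where is the effect large under \textit{every} condition?''. The answer is an intersection of excursion sets, and its uncertainty may be reported through an inner and an outer confidence region. Locations between the two regions are left undecided, so it is natural to ask ``How thin can the undecided zone be made?''.

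Confidence regions for one excursion set are well developed (c.f.\ \citet{MP}, \citet{SSS}, \citet{Bowring}). \citet{MSN} extended them to intersections and unions, allowing any dependence between conditions. They threshold the minimum of the standardized images at $\pm a$, and identify the value of $a$ which gives asymptotically exact coverage at a fixed signal. Later work has derived regions from simultaneous confidence bands (\citet{Ren}) and has removed most of the geometric assumptions (\citet{TRS}, \citet{MST}). These results concern coverage. We know of no previous lower bound on the size of confidence regions for a spatial conjunction.

There is good reason to expect that the regions of \citet{MSN} can be improved. At a single location, the intersection-union principle allows one to assert that all $M$ means exceed a threshold with no correction for $M$ (\citet{Berger}, \citet{Nichols}). Only the opposite assertion needs a correction, which for independent conditions is about $\sqrt{2\log M}$ standard errors. A common critical value applies this correction on both sides, which suggests that it wastes a factor of two. In an image, however, different conditions may determine different parts of the boundary. We show that this restores the need for a correction on the inner side, and we find its size.

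Inference on a single minimum has its own literature, which includes bias-corrected bounds (\citet{CLR}), impossibility results for regular estimation (\citet{HP}) and minimax rates (\citet{CDRV}). Optimal widths for covering all coordinates of a mean vector are studied by \citet{Su}. Our problem lies between these two, as there is one minimum at each location and the minima are tied together by the geometry of the signals.

Formally, let $\mu^1,\dots,\mu^M$ be signals on $S\subset\RR^N$, let $\F=\{s:\min_i\mu^i(s)\geq c\}$, and let $g_\wedge=\min_i(\mu^i-c)/\sigma^i$, where $\sigma^i$ is the noise standard deviation. With $n$ observations and $\tau_n=n^{-1/2}$, regions $\Fp$ and $\Fm$ have \emph{resolution} $w$ when
\begin{equation}\label{res}
\{g_\wedge>\tau_nw\}\subseteq\Fp\subseteq\F\subseteq\Fm\subseteq\{g_\wedge\geq-\tau_nw\}.
\end{equation}
The middle inclusions are the usual coverage statement, and the other two bound the undecided zone. We seek the smallest $w$ for which some method achieves (\ref{res}) with probability $1-\alpha$, uniformly over a class of signals. For a single normal mean, this is the length of the usual confidence interval. Some uniformity is essential, since a method could simply guess one fixed signal.

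Under Gaussian noise, we obtain three results for $N\geq2$. For fixed $M$, Theorem \ref{local} gives the exact local minimax constant at $C^1$ signals with interior contour, under arbitrary dependence. By this criterion the intersection-union principle saves nothing. For growing $M$, smooth signals with regular contours and smooth independent noise fields, Theorem \ref{global} gives the minimax resolution up to an additive $o(1)$. With two derivatives, a saving appears once $M$ exceeds $n^{(N-1)/4}$. The reason is geometric. A polygon with $k$ sides approximates a disc to within order $k^{-2}$, so at noise level $n^{-1/2}$ only about $n^{1/4}$ sides can matter. Finally, Theorem \ref{volume} shows, for monotone signals and polynomially growing $M$, that the same constant governs the volume of the undecided zone.

The proofs use several classical ideas. Theorem \ref{local} combines the local minimax argument of \citet{Hajek} with a perturbation which gives each condition its own piece of boundary. The upper bound in Theorem \ref{global} adapts the polytope approximation argument of \citet{Dudley} and \citet{BI}. The lower bound splits the boundary into many independent testing problems, as \citet{Korostelev} does for estimation in the supremum norm, and treats each by a truncated second moment (c.f.\ \citet{IS}).

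Section \ref{sec2} gives the notation, assumptions and results, with worked examples. Section \ref{sec3} discusses their scope. All proofs follow as Supplementary Theory.

\section{Optimal Confidence Regions for Excursion Set Intersections}\label{sec2}

\subsection{Notation}

Throughout, $S=[-1,1]^N$, $\M=\{1,\dots,M\}$ and $\alpha\in(0,1/2)$ is fixed. We write $g^i=(\mu^i-c)/\sigma^i$ and $\hat g^i_n=(\hat\mu^i_n-c)/\sigma^i$, and call $g=(g^i)_{i\in\M}$ the signal. The subscript $\wedge$ denotes a minimum over $\M$. Thus $\F=\{g_\wedge\geq0\}$, and we put $\partial\F=\{g_\wedge=0\}$. The conditions \emph{active} at $s\in\partial\F$, and the set of active pairs, are
\[
\I(s)=\{i\in\M:g^i(s)=0\},\qquad \T=\{(s,i):s\in\partial\F,\ i\in\I(s)\}.
\]

By \emph{regions} we mean any two random closed sets computed from $\hat g_n$ and from auxiliary randomness whose law does not depend on $g$. The event (\ref{res}) is denoted $\En(w)$ and always refers to the signal which generated the data. The \emph{threshold regions} with thresholds $(a^+,a^-)$ are
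\[
\Fp=\{\hat g_\wedge\geq\tau_na^+\},\qquad \Fm=\{\hat g_\wedge\geq-\tau_na^-\}.
\]

For $\beta>1$ and $r=\lceil\beta\rceil-1$, the H\"older norm $\|f\|_\beta$ is the largest of the supremum norms of the partial derivatives of $f$ of orders $0,\dots,r$ and the $(\beta-r)$-H\"older constants of those of order $r$. We put $\bb=\min(\beta,2)$, and write $\Phi$ for the standard normal distribution function.

\subsection{Assumptions}

\begin{assumption}\label{gauss}
The data are $\hat g_n=g+\tau_nG$, where $\tau_n=n^{-1/2}$ and $G=\{G^i(s)\}_{s\in S,i\in\M}$ is a centred Gaussian field with continuous paths, unit variances and known covariance.
\end{assumption}

\begin{remark}
This holds for the mean of $n$ independent, identically distributed Gaussian images. The residuals are then auxiliary randomness, so our lower bounds also apply to methods which estimate variances or use the bootstrap.
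\end{remark}

The next assumption is used when $M$ is fixed.

\begin{assumption}\label{fixed}
We assume that:
\begin{enumerate}[label=(\alph*)]
\item $N\geq2$, the signal $g$ is $C^1$, and $\partial\F$ is non-empty and lies in the interior of $S$. Neither $M$, $g$ nor the law of $G$ depends on $n$.
\item $\mathcal V\subseteq C(S)^M$ is a linear space with a norm $\|\cdot\|\geq\|\cdot\|_\infty$. It contains the $C^\infty$ functions and the covariance functions $(s,i)\mapsto\EE[G^i(s)G^j(z)]$ for all $z\in S$, $j\in\M$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (b) only serves to define the neighbourhoods $B_\delta(g)=\{g+v:v\in\mathcal V,\ \|v\|\leq\delta\}$. The supremum norm is always allowed. For smooth covariances any H\"older norm is allowed, and the answer does not depend on the choice.
\end{remark}

The last assumption is used when $M$ grows. It defines a class $\Sigma$ of signals.

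\begin{assumption}\label{grow}
Constants $\beta>1$ and $L\geq2$ are fixed, and:
\begin{enumerate}[label=(\alph*)]
\item $\Sigma$ consists of all $g$ such that, for each $i$, $\|g^i\|_\beta\leq L$, and $|\nabla g^i|\geq1/L$ wherever $|g^i|\leq1/L$.
\item The covariances $R^i(s,z)=\EE[G^i(s)G^i(z)]$ satisfy $\|R^i(\cdot,z)\|_\beta\leq L$ for all $i$ and $z$.
\item $M=M_n\to\infty$ and $\log\log M=o(\sqrt{\log n})$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) constrains each condition separately, so contours may cross, touch or coincide. Part (b) places no restriction on the dependence between conditions. Part (c) allows any polynomial growth of $M$, and some faster growth.
\end{remark}

\subsection{Theory}

We begin with fixed $M$. Define
\[
H=\sup_{s\in\partial\F}\Big|\min_{i\in\I(s)}G^i(s)\Big|,\qquad
H^*=\sup_{s\in\partial\F}\ \max_{i\in\I(s)}|G^i(s)|,
\]
and let $a_\alpha$ and $a^*_\alpha$ be their $(1-\alpha)$ quantiles. The main theorem of \citet{MSN} prescribes the thresholds $(a_\alpha,a_\alpha)$. The variable $H^*$ is the one needed for simultaneous inference on every active condition.

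\begin{theorem}\label{local}
Under Assumptions \ref{gauss} and \ref{fixed}, for all $w,\delta>0$, every sequence of regions satisfies
\[
\limsup_{n\to\infty}\ \inf_{g'\in B_\delta(g)}\PP_{g'}[\En(w)]\leq\PP[H^*\leq w/2].
\]
The threshold regions with $a^+=a^-=w/2$ attain this bound:
\[
\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{g'\in B_\delta(g)}\PP_{g'}[\En(w)]=\PP[H^*\leq w/2].
\]
\end{theorem}

The local asymptotic minimax resolution at level $1-\alpha$ is therefore $2a^*_\alpha$. The following example shows that $a^*_\alpha$ can exceed $a_\alpha$ when boundaries are shared. In that case the resolution $2a_\alpha$ cannot be achieved uniformly near $g$ by any method.

\begin{example}\label{equi}
Let $g^1=\dots=g^M$ and $G^i(s)=(Z_0+Z_i)/\sqrt2$, with $Z_0,\dots,Z_M$ independent standard normal variables. As $M\to\infty$,
\[
\sqrt2H=\sqrt{2\log M}-Z_0+o_P(1),\qquad \sqrt2H^*=\sqrt{2\log M}+|Z_0|+o_P(1).
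\]
Hence $\PP[H^*\leq a_\alpha]\to1-2\alpha$. By the next corollary, this is the largest possible discrepancy.
\end{example}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{local}, $\PP[H^*\leq a_\alpha]\geq1-2\alpha$ and $a_\alpha\leq a^*_\alpha\leq a_{\alpha/2}$. If the gradients $\{\nabla g^i(s)\}_{i\in\I(s)}$ are linearly independent at every $s\in\partial\F$, then $a^*_\alpha=a_\alpha$, so the thresholds $(a_\alpha,a_\alpha)$ attain the local asymptotic minimax resolution.
\end{corollary}

We now let $M$ grow. Let $w^*_n$ be the infimum of those $w$ for which some regions satisfy $\inf_{g\in\Sigma}\PP_g[\En(w)]\geq1-\alpha$, and put
\[
K_n=n^{(N-1)/(2\bb)},\qquad \omega_n=\sqrt{2\log M}+\sqrt{2\log\min(M,K_n)}.
\]

\begin{theorem}\label{global}
Let Assumptions \ref{gauss} and \ref{grow} hold, with $N\geq2$.
\begin{enumerate}[label=(\alph*)]
\item There are deterministic thresholds
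\[
a_n^+=\sqrt{2\log\min(M,K_n)}+o(1),\qquad a_n^-=\sqrt{2\log M}+o(1),
\]
whose threshold regions satisfy $\inf_{g\in\Sigma}\PP_g[\En(a_n^++a_n^-)]\geq1-\alpha$ for all large $n$, whatever the dependence between conditions.
\item If $G^1,\dots,G^M$ are independent, then $w^*_n=\omega_n+o(1)$.
\end{enumerate}
For $N=1$, where $K_n=1$, both statements hold with $O(1)$ in place of $o(1)$. If the gradient condition is removed from $\Sigma$, both hold as stated for every $N\geq1$, with $K_n=n^{N/(2\bb)}$.
\end{theorem}

The number $K_n$ is the order of the number of conditions needed to describe $\F$ to within one standard error. It stops decreasing at $\beta=2$, because even quadratic signals can have a lower envelope with that many essential pieces. The analyst need not know which conditions these are, since only their number enters $a^+_n$.

\begin{example}
Let $\beta\geq2$ and $M=n$, with independent conditions. For planar images $K_n=n^{1/4}$, so the inner threshold is asymptotically half the outer one and $w^*_n\sim\frac32\sqrt{2\log M}$. On a line, $w_n^*\sim\sqrt{2\log M}$, which is the full saving suggested by the intersection-union principle. The next corollary shows that a common critical value obtains neither saving.
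\end{example}

\begin{corollary}\label{cor2}
In the setting of Theorem \ref{global}(b), the minimax resolution among threshold regions with $a^+=a^-$ is $2\sqrt{2\log M}+o(1)$, even if the common threshold may depend on the data. If $\log M/\log n\to\gamma\in(0,\infty)$, the ratio of $w^*_n$ to this value tends to
\[
\frac12\left(1+\sqrt{\min\Big\{1,\frac{N-1}{2\bb\gamma}\Big\}}\right).
\]
\end{corollary}

Resolution is determined by the worst location, and it asks for coverage and precision on one event. Our last result shows that the constant $\omega_n$ does not depend on these features. Let $\Sigma^\uparrow$ consist of the $g\in\Sigma$ with $\partial g^i/\partial s_N\geq1$ on $S$ for all $i$. The contours are then graphs over the first $N-1$ coordinates, and the mean thickness of the undecided zone, in units of $\tau_n$, is
\[
V_n=\frac{\mathrm{Vol}(\Fm\setminus\Fp)}{2^{N-1}\tau_n}.
\]

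\begin{theorem}\label{volume}
Let Assumptions \ref{gauss} and \ref{grow} hold, with $N\geq2$ and $\log M=O(\log n)$, and let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item The regions of Theorem \ref{global}(a) satisfy $\sup_{g\in\Sigma^\uparrow}\PP_g[V_n>(1+\eps)\omega_n]\to0$.
\item If $G^1,\dots,G^M$ are independent, then any regions with $\PP_g[\Fp\subseteq\F\subseteq\Fm]\geq1-\alpha$ for all $g\in\Sigma^\uparrow$ and all large $n$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{g\in\Sigma^\uparrow}\PP_g[V_n\geq(1-\eps)\omega_n]\geq1-\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A negated statement is handled by replacing $(g^i,G^i)$ with $(-g^i,-G^i)$. The complement of the union $\{\max_ig^i>0\}$ is the conjunction $\{\min_i(-g^i)\geq0\}$. For disjunctions it is therefore the outer region whose correction stops growing at $K_n$.
\end{remark}

\section{Conclusion and Discussion}\label{sec3}

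For a fixed number of conditions in dimension two or more, the regions of \citet{MSN} cannot be narrowed in the local minimax sense. At shared boundaries they may have to be widened, and halving $\alpha$ always suffices. For many conditions they can be narrowed by lowering the inner threshold. With independent conditions, no other change improves the minimax resolution by more than $o(1)$.

These are worst-case statements, and they leave room for gains at particular signals. For growing $M$ our lower bounds assume independent conditions, and a known strong dependence can permit narrower regions. The upper bounds assume Gaussian noise with known variances. The threshold $a^+_n$ uses $\beta$ and $L$, and $a^*_\alpha$, like $a_\alpha$, depends on the unknown set $\T$. We have not studied data-driven calibration. The $o(1)$ terms decay slowly, so the leading terms of the thresholds should not be used as finite-sample critical values.

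\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Theory}

We write $\tau=\tau_n$ and use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item (Cameron--Martin.) If $\xi$ is a linear combination of values of $G$ and $v^i(s)=\EE[G^i(s)\xi]$, then the law of $G+v$ has density $\exp(\xi-\EE\xi^2/2)$ with respect to that of $G$.
\item (\citet{Anderson}.) For a centred Gaussian vector $X$, a symmetric convex set $A$ and any vector $b$, $\PP[X\in A+b]\leq\PP[X\in A]$.
\item (Dudley's bound and the Borell--TIS inequality; \citet{AT}.) Let $X$ be a continuous centred Gaussian field on a compact set, with variances at most $\sigma^2$ and $L^2$ covering numbers $\mathcal N(r)$. Then $\EE\sup X\leq C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, and $\PP[\sup X\geq\EE\sup X+u]\leq e^{-u^2/(2\sigma^2)}$ for $u>0$.
\item (\citet{CCK}.) If such a field has unit variances, the law of $\sup|X|$ has no atoms.
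\end{enumerate}

\section{A Fixed Number of Conditions}

The following lemma is the only place in this section where $N\geq2$ is used.

\begin{lemma}\label{facet}
Let Assumption \ref{fixed} hold, let $S_0\subseteq\partial\F$ be finite, and let $\delta,\delta'>0$. There is a $C^1$ signal $\tilde g\in B_\delta(g)$ with the following property. For each $s\in S_0$ and $i\in\I(s)$, some interior point $z$ with $|z-s|\leq\delta'$ satisfies
\begin{equation}\label{own}
\tilde g^i(z)=0,\qquad\nabla\tilde g^i(z)\neq0,\qquad \tilde g^j(z)>0\quad(j\neq i).
\end{equation}
\end{lemma}

\begin{proof}
Fix smooth functions $\{\chi_s\}_{s\in S_0}$ with disjoint supports and $\chi_s=1$ near $s$. Consider one $s\in S_0$. As $N\geq2$, we can choose non-zero vectors $b_i$, $i\in\I(s)$, arbitrarily close to $\nabla g^i(s)$, whose directions $\nu_i=b_i/|b_i|$ are distinct. For $i\in\I(s)$, add to $g^i$ the function
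\[
z\mapsto\chi_s(z)\big(\langle b_i-\nabla g^i(s),z-s\rangle+\rho|b_i|\big).
\]
Do this for every $s\in S_0$. The perturbation lies in a fixed finite-dimensional space, so its norm is at most $\delta$ if the $b_i$ are close enough and $\rho>0$ is small.

Fix the $b_i$ and let $\rho\to0$. For $i,j\in\I(s)$, uniformly in $r\in[0,2]$,
\[
\tilde g^j(s-\rho r\nu_i)=\rho|b_j|\big(1-r\langle\nu_i,\nu_j\rangle\big)+o(\rho).
\]
Taking $j=i$ gives a zero $z$ of $\tilde g^i$ with $r=1+o(1)$, and $\nabla\tilde g^i(z)\to b_i\neq0$. The other active conditions are positive at $z$ because $\langle\nu_i,\nu_j\rangle<1$. The inactive ones are positive by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
\textit{The bound.} Fix $\eps>0$. By path continuity, there is a finite $S_0\subseteq\partial\F$ with
\[
\PP\Big[\max_{s\in S_0}\max_{i\in\I(s)}|G^i(s)|\leq w/2+2\eps\Big]\leq\PP[H^*\leq w/2+2\eps]+\eps.
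\]
Apply Lemma \ref{facet} with $\delta/2$ and small $\delta'$. We obtain $\tilde g\in B_{\delta/2}(g)$ and finitely many pairs $(z_k,i_k)$ satisfying (\ref{own}), such that $X_k=G^{i_k}(z_k)$ obey
\begin{equation}\label{approx}
\PP\big[\max_k|X_k|\leq w/2+\eps\big]\leq\PP[H^*\leq w/2+2\eps]+2\eps.
\end{equation}

Write $X_k=\langle u_k,Z\rangle$, where the coordinates of $Z$ are an orthonormal basis of the span of the $X_k$. Then $|u_k|=1$. Consider the signals $g_h=\tilde g+\tau v_h$, where $v^i_h(s)=\EE[G^i(s)\langle h,Z\rangle]$. Fix $\rho>0$. For large $n$, all $g_h$ with $|h|\leq\rho$ lie in $B_\delta(g)$.

Let $D=\rho+w+2\eps$ and $e_k=\nabla\tilde g^{i_k}(z_k)/|\nabla\tilde g^{i_k}(z_k)|^2$. By (\ref{own}), for large $n$,
\[
\big|\tau^{-1}(g_h)_\wedge(z_k+\tau ye_k)-y-\langle u_k,h\rangle\big|\leq\eps\qquad(|y|\leq D,\ |h|\leq\rho).
\]
Let $\hat y_k$ be the least $y\in[-D,D]$ with $z_k+\tau ye_k\in\Fp$, or $D$ if there is none. If $|h|\leq\rho$, the first two inclusions in (\ref{res}) give $-\eps\leq\hat y_k+\langle u_k,h\rangle\leq w+\eps$. Thus $\En(w)$ implies
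\begin{equation}\label{box}
\max_k\big|\langle u_k,h\rangle-(w/2-\hat y_k)\big|\leq w/2+\eps.
\end{equation}

Give $h$ the prior $N(0,\varsigma^2I)$. By (F1), the posterior is Gaussian with covariance $\lambda^2I$, where $\lambda^2=\varsigma^2/(1+\varsigma^2)$. So the posterior law of $(\langle u_k,h\rangle)_k$ is a translate of the law of $(\lambda X_k)_k$. Applying (F2) to (\ref{box}) gives, for large $n$,
\[
\PP[|h|\leq\rho]\inf_{g'\in B_\delta(g)}\PP_{g'}[\En(w)]\leq\PP\big[\lambda\max_k|X_k|\leq w/2+\eps\big].
\]
Let $n$, $\rho$ and $\varsigma$ tend to infinity in that order, apply (\ref{approx}), and let $\eps\to0$.

\textit{Attainment.} The compact sets $\T_\delta=\{(s,i):g_\wedge(s)\geq-\delta,\ g^i(s)\leq\delta\}$ decrease to $\T$ as $\delta\to0$. Let $g'\in B_\delta(g)$ generate the data, and suppose that $\tau(\|G\|_\infty+w)\leq\delta$. This event does not depend on $g'$ and has probability tending to one.

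If $|g_\wedge(s)|>2\delta$, then $s$ belongs to all five sets in (\ref{res}), formed with $g'$, or to none. Otherwise, any index $i$ attaining $g'_\wedge(s)$ or $\hat g_\wedge(s)$ has $g^i(s)\leq g_\wedge(s)+4\delta$, so $(s,i)\in\T_{6\delta}$. Hence $|\hat g_\wedge(s)-g'_\wedge(s)|\leq\tau\sup_{\T_{6\delta}}|G|$. It follows that $\En(w)$ holds whenever $\sup_{\T_{6\delta}}|G|\leq w/2$. This supremum decreases to $H^*$ as $\delta\to0$, and (F4) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $\sup_\T(-G)\leq H\leq H^*$. Since $G$ and $-G$ have the same law, $\PP[H>a]\leq\PP[H^*>a]\leq2\PP[H>a]$ for all $a$. This gives the first two claims.

Suppose that the active gradients at $s$ are linearly independent. Then $(g^j)_{j\in\I(s)}$ is a submersion near $s$. So, for each $i\in\I(s)$, there are points $s'\in\partial\F$ arbitrarily near $s$ with $\I(s')=\{i\}$. By continuity $H\geq|G^i(s)|$. If this holds for all $s\in\partial\F$, then $H=H^*$.
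\end{proof}

\section{Describing a Conjunction with Few Conditions}

\begin{lemma}\label{envelope}
Let $Q\subseteq[-1,1]^d$ be a cube and let $\{f_i\}$ be finitely many functions on $Q$ with $|\nabla f_i|\leq A$ and $|\nabla f_i(x)-\nabla f_i(x')|\leq A|x-x'|^{\bb-1}$. For each $\delta\in(0,1]$ there is a set $I$ of at most $C_d\delta^{-d}$ indices such that $\max_{i\in I}f_i\geq\max_if_i-4A\delta^{\bb}$ on $Q$.
\end{lemma}

\begin{proof}
For $d=0$ one index suffices. Otherwise put $f=\max_if_i$ and $B=A\delta^{\bb-2}$. For each $x$, choose an index $i(x)$ attaining $f(x)$, and set
\[
b(x)=\nabla f_{i(x)}(x),\qquad\Psi(x)=x+b(x)/(4B).
\]
Let $x,x'\in Q$ and $\Delta=x'-x$. First-order Taylor remainders are at most $A|\Delta|^{\bb}$, which is at most $r=A\delta^{\bb}+B|\Delta|^2$. Therefore
\[
f_{i(x)}(x')\geq f(x)+\langle b(x),\Delta\rangle-r,\qquad f(x)\geq f(x')-\langle b(x'),\Delta\rangle-r.
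\]
Combining these inequalities,
\begin{align*}
f(x')-f_{i(x)}(x')&\leq\langle b(x')-b(x),\Delta\rangle+2r\\
&=4B\langle\Psi(x')-\Psi(x),\Delta\rangle-2B|\Delta|^2+2A\delta^{\bb}\\
&\leq2B|\Psi(x')-\Psi(x)|^2+2A\delta^{\bb}.
\end{align*}
As $B\geq A$, the set $\Psi(Q)$ lies in $[-2,2]^d$. It therefore has a $\delta$-net $\{\Psi(x_k)\}$ of at most $C_d\delta^{-d}$ points. Take $I=\{i(x_k)\}$ and note that $B\delta^2=A\delta^{\bb}$.
\end{proof}

\begin{lemma}\label{select}
There is a constant $C_0=C_0(N,\beta,L)\geq1$ with the following property. For all $M$, $g\in\Sigma$, $|h|\leq1/L$ and $\eps\in(0,1]$, there is a set $I\subseteq\M$ with $|I|\leq C_0\eps^{-(N-1)/\bb}$ such that, for all $s\in S$,
\[
g_\wedge(s)\leq h\quad\Longrightarrow\quad\min_{i\in I}g^i(s)\leq h+\eps.
\]
Without the gradient condition, the same holds with $N$ in place of $N-1$.
\end{lemma}

\begin{proof}
The last claim is Lemma \ref{envelope} applied to $\{-g^i\}$ on $S$. For the first, extend each $g^i$ to $\RR^N$ so that its gradient is bounded by $L_1$ and is $(\bb-1)$-H\"older with constant $L_1$, where $L_1=L_1(N,\beta,L)\geq1$ (Whitney's theorem; \citet{Stein}, Chapter VI). Put $\lambda=1/(2L\sqrt N)$, and choose $r>0$ with $L_1(r+L_1r/\lambda)^{\bb-1}\leq\lambda$. Divide $S$ into a bounded number of cubes of diameter at most $r$. It suffices to treat one such cube, $Q$.

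If some $g^i\leq h$ throughout $Q$, select that index. Otherwise discard the indices with $g^i>h$ throughout $Q$. Each remaining $g^i$ equals $h$ at some point of $Q$. At that point its derivative in one of the $2N$ signed coordinate directions is at least $2\lambda$. Group the indices by this direction, and consider one group.

Write $s=(x,y)$, with $y$ the coordinate in the chosen direction. Prolong $Q$ by $L_1r/\lambda$ at both ends in that direction. By the choice of $r$, we have $\partial_yg^i\geq\lambda$ on the prolonged cube, while $|g^i-h|\leq L_1r$ on $Q$. So for each $x$ in the base of $Q$ there is exactly one $y=f_i(x)$ in the prolonged cube with $g^i(x,y)=h$. By the implicit function theorem, $\nabla f_i=-\nabla_xg^i/\partial_yg^i$, evaluated at $(x,f_i(x))$. Hence the $f_i$ satisfy the hypotheses of Lemma \ref{envelope}, with $d=N-1$ and some $A=A(N,\beta,L)\geq1$.

On $Q$, the inequality $g^i(x,y)\leq h$ is equivalent to $y\leq f_i(x)$, and $g^i(x,y)\leq h+L_1(y-f_i(x))_+$. Apply Lemma \ref{envelope} with $4AL_1\delta^{\bb}=\eps$. If some member of the group has $g^i(x,y)\leq h$, then some selected member has $f_j(x)\geq y-\eps/L_1$, and so $g^j(x,y)\leq h+\eps$. Take the union of the selections over all groups and cubes.
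\end{proof}

\section{Upper Bounds for Many Conditions}

\begin{proof}[Proof of Theorem \ref{global}(a)]
By Assumption \ref{grow}(b),
\begin{equation}\label{incr}
\EE\big(G^i(s)-G^i(s')\big)^2=2\big(1-R^i(s,s')\big)\leq2\sqrt NL|s-s'|.
\end{equation}
Fix $\eps\in(0,1]$. By Dudley's bound, $S$ can be divided into $C_\eps$ cubes on each of which $\EE\sup G^i\leq\eps$ for every $i$, where $C_\eps$ depends only on $\eps$, $N$ and $L$. Put
\[
q(k)=\eps+\sqrt{2\log(2C_\eps k/\alpha)}.
\]
By the Borell--TIS inequality and a union bound, every deterministic $I\subseteq\M$ with $|I|\leq k$ satisfies
\begin{equation}\label{tail}
\PP\Big[\max_{i\in I}\sup_SG^i\geq q(k)\Big]\leq\alpha/2,
\end{equation}
and the same holds for $-G$. Define
\[
k_n=\min\big\{M,\,2C_0(\eps\tau)^{-(N-1)/\bb}\big\},\qquad a^+=q(k_n)+\eps,\qquad a^-=q(M),
\]
and $w=a^++a^-$. For large $n$ we have $\tau w\leq1/L$.

Given $g\in\Sigma$, apply Lemma \ref{select} with tolerance $\eps\tau$ at the levels $h=0$ and $h=-\tau w$. The union $I$ of the two selections is deterministic and $|I|\leq k_n$. By (\ref{tail}), with probability at least $1-\alpha$, we have $G^i>-a^-$ on $S$ for all $i\in\M$, and $G^i<a^+-\eps$ on $S$ for all $i\in I$.

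On this event $\hat g_\wedge\geq g_\wedge-\tau a^-$, which gives the first and third inclusions in (\ref{res}). Moreover, for both levels $h$, the inequality $g_\wedge(s)\leq h$ implies $\hat g_\wedge(s)<h+\tau a^+$. For $h=0$ this gives the second inclusion, and for $h=-\tau w$ it gives the fourth.

If $N\geq2$ then $\min(M,K_n)\to\infty$, so
\[
a^-=\sqrt{2\log M}+\eps+o(1),\qquad a^+=\sqrt{2\log\min(M,K_n)}+2\eps+o(1).
\]
Letting $\eps=\eps_n\to0$ slowly enough proves the claim. If $N=1$, keep $\eps=1$. Without the gradient condition, use the last claim of Lemma \ref{select}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{volume}(a)]
Let $g\in\Sigma^\uparrow$ and write $s=(x,y)$ with $y=s_N$. Suppose that $s_1=(x,y_1)$ and $s_2=(x,y_2)$ lie in $\Fm\setminus\Fp$, with $y_1<y_2$. If $i$ attains $\hat g_\wedge(s_2)$, then $\hat g^i_n(s_2)-\hat g^i_n(s_1)\leq\tau(a_n^++a_n^-)$. Hence
\begin{equation}\label{gap}
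y_2-y_1\leq\tau\Big(a_n^++a_n^-+\max_i|G^i(s_2)-G^i(s_1)|\Big).
\end{equation}
By (F3), (\ref{incr}) and a union bound, there is a constant $C$ such that, for each fixed $\delta>0$, with probability tending to one,
\[
\max_i\sup_{|s-s'|\leq\delta}|G^i(s)-G^i(s')|\leq C+C\sqrt{\delta\log M}.
\]
Taking $\delta=2$ in (\ref{gap}) shows that $y_2-y_1=O(\tau\sqrt{\log M})=o(1)$. We may then take $\delta$ small, and obtain $y_2-y_1\leq(1+\eps)\tau\omega_n$. The events used depend on neither $x$ nor $g$. Integrate over $x$.
\end{proof}

\section{Lower Bounds for Many Conditions}

In this section $G^1,\dots,G^M$ are independent.

\subsection{A Family of Signals}

Let $d=N-1$ and write $s=(x,y)$ with $y=s_N$. For $d\geq1$, divide $[-1,1]^d$ into $p=J^d$ equal cubes $Q_k$ with centres $x_k$, where
\[
J=\min\big\{\lfloor M^{1/d}\rfloor,\ \lfloor(\tau\log M)^{-1/\bb}\rfloor\big\}\to\infty.
\]
For $d=0$, take $p=1$ and omit $x$. Assign to the $p$ cells disjoint groups of $m=\lfloor M/p\rfloor$ conditions each, so that $M/2\leq mp\leq M$. For $d\geq1$,
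\[
\log p=\min\big\{\log M,\ \log K_n-(d/\bb)\log\log M\big\}+o(1),
\]
and so Assumption \ref{grow}(c) gives
\begin{equation}\label{count}
\sqrt{2\log(mp)}+\sqrt{2\log p}=\omega_n+o(1).
\end{equation}

Let $t=t_n\in(0,3\sqrt{2\log M}]$ and $\eta=L\tau t$. Both $\eta$ and $\eta t$ tend to zero. Put $z_k=(x_k,0)$ and
\[
\phi_k(x,y)=(1+\eta)y+\kappa|x-x_k|^{\bb},
\]
where $\kappa=\kappa(N,\beta)>0$ is so small that the second term has $\|\cdot\|_\beta$ norm at most $1/2$. For $\beta\geq2$ this term is a quadratic polynomial.

For each $k$, choose a depth $\theta_k\in[0,t]$ and a member $i_k$ of group $k$. Define
\[
g^{i_k}=\phi_k-\tau\theta_kR^{i_k}(\cdot,z_k),\qquad g^i=\phi_k\ \text{ for the other members of group }k.
\]
Conditions belonging to no group have $g^i=\phi_1$. Then $\|g^i\|_\beta\leq3/2+2\eta$ and $\partial_yg^i\geq1$. So all these signals lie in $\Sigma^\uparrow$ for large $n$.

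Fix $\eps\in(0,1/4)$ and let $Q^\eps_k=\{x:|x-x_k|_\infty\leq(1-\eps)/J\}$. For $x\in Q^\eps_k$ and $j\neq k$, we have $|x-x_k|^2\leq d/J^2$ and $|x-x_j|^2\geq|x-x_k|^2+4\eps/J^2$. By concavity of $r\mapsto r^{\bb/2}$,
\[
\phi_j-\phi_k\geq\kappa\big((d+4\eps)^{\bb/2}-d^{\bb/2}\big)J^{-\bb}\geq\tau t
\]
for large $n$, because $J^{-\bb}\geq\tau\log M$. Since $|R^i|\leq1$, it follows that, whatever the other parameters,
\begin{equation}\label{zero}
\theta_k=0\quad\Longrightarrow\quad g_\wedge=\phi_k\ \text{ on }Q^\eps_k\times[-1,1].
\end{equation}
For $d=0$ this is immediate.

We always draw the $i_k$ independently and uniformly from their groups. For $i$ in group $k$, put $Y_i=(\phi_k(z_k)-\hat g^i_n(z_k))/\tau$. Given the parameters, these variables are independent and normal with unit variance. The mean of $Y_i$ is $\theta_k$ if $i=i_k$, and zero otherwise. By (F1), the likelihood of $(\theta_k)_k$ relative to zero is $\prod_k\Lambda_k(\theta_k)$, where
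\[
\Lambda_k(\theta)=\frac1m\sum_{i\text{ in group }k}\exp(\theta Y_i-\theta^2/2).
\]
In particular, a product prior on the depths has a product posterior.

\subsection{Resolution}

\begin{proof}[Proof of Theorem \ref{global}(b)]
By part (a), only the lower bound remains. Let the $\theta_k$ be independent and uniform on $\{0,t\}$. Let $z_k'$ be the point above $z_k$ with $\phi_k(z_k')=(1-2\eta)\tau t$. Then $|z_k'-z_k|\leq\tau t$, so $R^i(z_k',z_k)\geq1-\eta$.

If $\theta_k=t$, it follows that $g_\wedge(z_k')<0$. If $\theta_k=0$, then $g_\wedge(z_k')=(1-2\eta)\tau t$ by (\ref{zero}). For $w<(1-2\eta)t$, the event $\En(w)$ thus implies that $z_k'\in\Fp$ exactly when $\theta_k=0$. In other words, $\Fp$ recovers every depth. The best probability of recovering all depths is the product of the best probabilities for the individual groups. Hence
\begin{equation}\label{prod}
\inf_{g\in\Sigma}\PP_g[\En(w)]\leq\Big(1-\tfrac12\EE_0\min\{1,\Lambda_1(t)\}\Big)^p,
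\end{equation}
where the $Y_i$ are standard normal under $\EE_0$.

Let $\tilde\Lambda$ be obtained from $\Lambda_1(t)$ by deleting the terms with $Y_i>u$. Then
\begin{equation}\label{mom}
\EE_0\tilde\Lambda=\Phi(u-t),\qquad\mathrm{Var}_0\tilde\Lambda\leq m^{-1}e^{tu-t^2/2}\,\Phi(u-t),
\end{equation}
and we note that $tu-t^2/2=(u^2-(t-u)^2)/2$.

Suppose that $N\geq2$. Choose
\[
\xi=\Phi^{-1}(1-4/p),\qquad u=\sqrt{\xi^2+2\log m},\qquad t=u+\xi.
\]
By (\ref{mom}), $\tilde\Lambda$ has mean $4/p$ and second moment at most $8/p$. Since $\min(1,r)\geq r-r^2/4$, we get $\EE_0\min\{1,\Lambda_1(t)\}\geq2/p$. The right side of (\ref{prod}) is then at most $e^{-1}<1-\alpha$, so $w^*_n\geq(1-2\eta)t$. Finally $\xi=\sqrt{2\log p}+o(1)$, and so $u=\sqrt{2\log(mp)}+o(1)$. By (\ref{count}), $(1-2\eta)t=\omega_n+o(1)$.

Suppose that $N=1$, so that $p=1$ and $m=M$. Choose $u=\sqrt{2\log M}$ and $t=u-b$ for a constant $b>0$. By (\ref{mom}),
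\[
\EE_0\min\{1,\Lambda_1(t)\}\geq\EE_0\tilde\Lambda-(\mathrm{Var}_0\tilde\Lambda)^{1/2}\geq\Phi(b)-e^{-b^2/4}.
\]
This exceeds $2\alpha$ for large $b$. Then (\ref{prod}) gives $w_n^*\geq\sqrt{2\log M}-b-o(1)$.

Without the gradient condition, take $d=N$, so that the cells divide $S$ itself. Let $z_k=z_k'$ be their centres and put $\phi_k(s)=(1-2\eta)\tau t+\kappa|s-z_k|^{\bb}$. The resulting signals have $\|g^i\|_\beta\leq2$ for large $n$. At $z_k$, the minimum equals $(1-2\eta)\tau t$ if $\theta_k=0$ and is negative if $\theta_k=t$. The argument given for $N\geq2$ now applies with $K_n=n^{N/(2\bb)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By (\ref{tail}), $\|G\|_\infty\leq q(M)$ with probability at least $1-\alpha$. The common threshold $q(M)$ thus gives resolution $2q(M)$, which is $2\sqrt{2\log M}+o(1)$ when $\eps\to0$ slowly.

Conversely, take $g^i(s)=s_N$ for all $i$ and $w=2\sqrt{2\log M}-2\eps$ with $\eps>0$ fixed. Let $s'=(0,\dots,0,\tau(w+\eps))$. On $\En(w)$ we have $0\in\Fm$ and $s'\in\Fp$. The common threshold $a$ must then satisfy
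\[
-\min_iG^i(0)\leq a\leq w+\eps+\min_iG^i(s').
\]
Both minima equal $-\sqrt{2\log M}+o_P(1)$, so $\PP_g[\En(w)]\to0$. The limit of the ratio follows from Theorem \ref{global}(b).
\end{proof}

\subsection{Volume}

\begin{proof}[Proof of Theorem \ref{volume}(b)]
We give most cells an intermediate depth, at which the data exclude neither $0$ nor $t$ strongly enough for simultaneous inference.

As $\log M=O(\log n)$ and $N\geq2$, we have $\log m=O(\log p)$. We can therefore fix $\zeta\in(0,\eps)$ such that $(1-\zeta)^2\log(mp)\geq\log m+\frac12\log p$ for large $n$. Put
\[
u=(1-\zeta)\sqrt{2\log(mp)},\qquad\xi=(1-\zeta)\sqrt{2\log p},\qquad t=u+\xi.
\]
Let the $\theta_k$ be independent, taking the values $0$, $t$ and $u$ with probabilities $\eps$, $\eps$ and $1-2\eps$. Probabilities below are taken over both the prior and the data.

\textit{Step 1: most cells are ambiguous.} Call cell $k$ \emph{ambiguous} if the posterior probabilities of $\theta_k=0$ and $\theta_k=t$ are both at least $\eps p^{\zeta-1}/2$. Condition on $\theta_k=u$, write $Y_{i_k}=u+Z$, and put $A=m^{-1}\exp(u^2/2+uZ)$. Then
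\[
\Lambda_k(u)=A+B,\qquad\Lambda_k(t)=A\exp(\xi Z-\xi^2/2)+B',
\]
where $B$ and $B'$ are non-negative with means at most one. Both $uZ$ and $\xi Z$ are $O_P(\sqrt{\log p})$, while
\[
\tfrac12\log p\leq u^2/2-\log m\leq(1-\zeta)^2\log p=\xi^2/2.
\]
Hence $A\to\infty$ in probability. Also, with probability tending to one, $A\leq p^{1-\zeta}$ and $p^{\zeta-1}\leq\exp(\xi Z-\xi^2/2)\leq1$. So, with probability tending to one,
\[
\max\{1,\Lambda_k(u),\Lambda_k(t)\}\leq2A,\qquad\min\{1,\Lambda_k(t)\}\geq Ap^{\zeta-1}.
\]
By Bayes' rule, the cell is then ambiguous. The vectors $(Y_i)$ of different groups are independent and identically distributed. Thus, with probability tending to one, at least $(1-3\eps)p$ cells are ambiguous.

\textit{Step 2: few ambiguous cells can be decided.} Define the disjoint compact sets
\[
D_k=\{(x,y):x\in Q^\eps_k,\ 0\leq\phi_k(x,y)\leq(1-\eps)\tau t\}.
\]
They shrink to the points $z_k$, uniformly in $k$. So, for large $n$, $D_k\subset S$ and $R^i(\cdot,z_k)>1-\eps$ on $D_k$. It follows that $D_k\cap\F=\emptyset$ when $\theta_k=t$. By (\ref{zero}), $D_k\subseteq\F$ when $\theta_k=0$.

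Call cell $k$ \emph{decided} if $D_k\not\subseteq\Fm\setminus\Fp$. If $D_k\not\subseteq\Fm$, coverage requires $\theta_k\neq0$. If $D_k$ meets $\Fp$, coverage requires $\theta_k\neq t$. Since the posterior is a product, whenever at least $\eps p$ ambiguous cells are decided the posterior probability of coverage is at most
\[
\big(1-\eps p^{\zeta-1}/2\big)^{\eps p}\to0.
\]
Coverage has probability at least $1-\alpha$. Together with Step 1, this shows that at least $(1-4\eps)p$ cells are undecided with probability at least $1-\alpha-o(1)$.

\textit{Step 3: volume.} Each $D_k$ has volume $2^{N-1}p^{-1}(1-\eps)^N\tau t/(1+\eta)$. On the event just described, (\ref{count}) gives
\[
V_n\geq(1-4\eps)(1-\eps)^N\frac{t}{1+\eta}\geq(1-4\eps)(1-\eps)^{N+1}\omega_n
\]
for large $n$. Some signal in the support of the prior gives this inequality probability at least $1-\alpha-o(1)$. As $\eps$ is arbitrary, the proof is complete.
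\end{proof}

\end{document}
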